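# Convergence of a randomized fixed point algorithm for quasi-equilibria with shared constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed point algorithm for quasi-equilibrium problems can cycle on games with shared constraints, even strongly monotone ones. We study it at positive temperature: at each iteration one random block of variables is drawn from the Gibbs distribution of its own subproblem, whose proximal term is randomly centred. The iterates stay feasible, and no multiplier, barrier or joint projection is used. We assume that the shared set is compact and convex with nonempty interior, the bifunction is smooth and convex in its second argument, the starting point is random, and the proximal parameter is large compared with the inverse temperature. For monotone problems we prove that the average iterate reaches Minty gap $\varepsilon$, with high probability, in a number of iterations polynomial in $1/\varepsilon$, the dimension and the aspect ratio of the shared set. Under an explicit cooling schedule, weighted averages converge almost surely to a variational equilibrium, and so do the iterates if the problem is strictly monotone. Neither a potential function nor weak coupling is required.

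**Keywords.** Quasi-equilibrium problem, generalized Nash equilibrium, shared constraints, best response, logit dynamics, normalized equilibrium.

## 1 Introduction

We consider the *quasi-equilibrium problem*

$$\text{find } x^*\in C(x^*)\quad\text{s.t.}\quad f(x^*,y)\ge 0\quad\text{for all } y\in C(x^*). \tag{QEP}$$

The bifunction $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ is continuous and vanishes on the diagonal, each $f(x,\cdot)$ is convex and differentiable, and $\nabla_2f$ is continuous. We write $F(x)=\nabla_2f(x,x)$.

Bigi and Passacantando [1] studied the fixed point algorithm

$$x^{k+1}=\arg\min\{f(x^k,y)+\alpha\|y-x^k\|^2/2\ :\ y\in C(x^k)\}. \tag{1}$$

Under monotonicity and Lipschitz conditions on $f$, they proved convergence in two situations. In the first, the feasible set moves slowly with $x$. In the second, the sets $C(x)$ lie in one convex set $K$ and all contain an *anchor*, that is, a common solution of the equilibrium problem on $K$.

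A central class of quasi-equilibria generally fits neither situation. In a game with *shared constraints* the variables form $N$ blocks $x_i\in\mathbb R^{n_i}$, and

$$C(x)=C_1(x)\times\dots\times C_N(x),\qquad C_i(x)=\{y_i:(y_i,x_{-i})\in K\} \tag{2}$$

for a convex set $K$. Here (1) is the regularized best-response iteration. It can fail for every $\alpha$, whether the blocks move together or in turn (Examples 2.1 and 2.2). The reason is that a block stopped by the boundary of $K$ is pushed back along its own coordinates, and these pushes need not add up to a normal vector of $K$.

We show that a suitable noise removes this obstacle.

**Randomized fixed point algorithm**

---

0. Choose $\alpha,\beta>0$ and a random $x^0\in\operatorname{int}K$. Set $\sigma=(\alpha\beta)^{-1/2}$ and $k=0$.
1. Draw $i$ uniformly from $\{1,\dots,N\}$ and $\xi\sim\mathcal N(0,\sigma^2I_{n_i})$.
2. Draw $y_i\in C_i(x^k)$ with density proportional to
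$$\exp\Big(-\beta\Big[f\big(x^k,(y_i,x^k_{-i})\big)+\alpha\|y_i-x^k_i-\xi\|^2/2\Big]\Big).$$
3. Set $x^{k+1}=(y_i,x^k_{-i})$, increase $k$ by one and return to Step 1.

---

As the temperature $1/\beta$ tends to zero with $\alpha$ fixed, Step 2 becomes (1) restricted to one block. The moving block uses only its own objective and its current feasible set. Almost surely, all the iterates lie in $\operatorname{int}K$.

The main result is Theorem 3.1. Let $K$ be compact with nonempty interior, let $f(x,\cdot)$ be smooth, let $x^0$ have a square integrable density, and let $\beta$ be large and $\alpha\ge\beta^7$ in normalized units. Then, with high probability and up to an explicit error, the iterates satisfy the basic inequality of the projection method *on the whole of $K$*. Every point of $K$ can therefore play the role of an anchor, although it need not belong to the sets $C(x^k)$. For monotone problems this gives a polynomial iteration bound (Corollary 3.1) and almost sure convergence results under cooling (Theorem 4.1). Earlier work, and the sources of the ideas in the proof, are discussed in Remarks 3.1 and 4.1.

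## 2 Shared constraints and monotonicity assumptions

We use the following assumptions.

**(SC)** $C$ is given by (2), where $K$ is compact and convex, has diameter at most $1$, and contains the ball $B(0,r)$ for some $r>0$.

**(S)** For any $x\in K$, the map $\nabla_2f(x,\cdot)$ has norm at most $1$ and is $1$-Lipschitz continuous on $K$.

The values $1$ are a normalization. If $K$ is compact and convex with nonempty interior and $\nabla_2f(x,\cdot)$ is Lipschitz on $K$ uniformly in $x\in K$, they are obtained by translating and scaling the variables and multiplying $f$ by a constant. Assumption (S) gives

$$|f(x,y)|\le\|y-x\|,\qquad |f(x,y)-\langle F(x),y-x\rangle|\le\|y-x\|^2/2\qquad\forall\,x,y\in K. \tag{3}$$

A point $x^*\in K$ is a *variational equilibrium* if $\langle F(x^*),z-x^*\rangle\ge0$ for all $z\in K$, or equivalently $f(x^*,z)\ge0$ for all $z\in K$. The set of these points is denoted by $K^*$. The main estimate needs no monotonicity. Its consequences use one of the following conditions.

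**(MF)** $F$ is monotone on $K$.

**(VS)** $K^*$ is variationally stable: $\langle F(x),x-x^*\rangle\ge0$ for any $x\in K$ and $x^*\in K^*$, with equality only if $x\in K^*$.

The next facts are standard (see [6, 7]).

**Proposition 2.1.** *Suppose that (SC) holds.*

*a) $K^*$ is nonempty and each of its points solves (QEP).*

*b) Under (MF), a point $x\in K$ belongs to $K^*$ if and only if its Minty gap $\max_{z\in K}\langle F(z),x-z\rangle$ is zero.*

*c) (VS) holds if $F$ is strictly monotone on $K$, or is the gradient of a convex function.*

*d) Let each $f(x,\cdot)-\tau\|\cdot\|^2/2$ be convex. Then (VS) holds in each of the following cases:*

- *$f(x,y)+f(y,x)\le-\mu\|x-y\|^2$ on $K$, with $\tau+\mu>0$;*
- *$f(x,y)\ge0$ implies $f(y,x)\le-\rho\|x-y\|^2$ on $K$, with $\tau+2\rho>0$.*

*Proof.* a) Existence follows from the continuity of $F$ and the compactness and convexity of $K$. Let $x^*\in K^*$ and $y\in C(x^*)$. Summing the variational inequality over the points $z=(y_i,x^*_{-i})$ gives $\langle F(x^*),y-x^*\rangle\ge0$. Hence $f(x^*,y)\ge0$ by convexity.

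b) This is Minty's lemma.

c) The first case is immediate. If $F=\nabla h$, then $\langle F(x),x-x^*\rangle\ge h(x)-\min_Kh$.

d) We have $f(x,y)\ge\langle F(x),y-x\rangle+\tau\|y-x\|^2/2$. In the first case, adding the symmetric inequality shows that $F$ is strongly monotone with modulus $\tau+\mu$. In the second, $f(x^*,x)\ge0$ gives $\langle F(x),x-x^*\rangle\ge(\rho+\tau/2)\|x-x^*\|^2$. □

By d), for differentiable bifunctions (VS) follows from the monotonicity hypotheses of each of the three anchor theorems [1, Theorems 4.1–4.3].

The next examples show that these hypotheses do not suffice for (1) under shared constraints. Both are games with costs $\theta_i$ and the Nikaido–Isoda bifunction $f(x,y)=\sum_i[\theta_i(y_i,x_{-i})-\theta_i(x)]$. We leave them unnormalized.

**Example 2.1. *(Simultaneous moves cycle, sequential moves stall)*** Let $K=\{x\in\mathbb R^2_+:x_1+x_2\le1\}$, $\theta_i(x)=(x_i-2)^2/2$ and $\alpha>-1$. Every point of $K$ with $x_1+x_2=1$ solves (QEP), while $K^*=\{(1/2,1/2)\}$. Start from $x\in K$ with $0<1-x_1-x_2<1/(1+\alpha)$. Then (1) alternates forever between $x$ and $(1-x_2,1-x_1)$. If the players move in turn, the first takes all the slack and the process stops, in general outside $K^*$.

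**Example 2.2. *(No order and no $\alpha$ give global convergence)*** Identify $\mathbb R^2$ with $\mathbb C$, with imaginary unit $\mathrm i$, and let

$$\theta_1(x)=|x_1-\mathrm ix_2|^2/2,\qquad\theta_2(x)=|x_2-\mathrm ix_1|^2/2.$$

The map $F$ is the identity plus a skew-symmetric map, so it is strongly monotone. For $m\ge3$ put $\phi_m=2\pi/m$, $\zeta_m=e^{\mathrm i\phi_m}$ and $V_m=\{e^{\mathrm i/m}\zeta_m^j:j\in\mathbb Z\}$. The sets $V_m$ are pairwise disjoint because $\pi$ is irrational. Let $K$ be the convex hull of the compact set

$$\{(v,v):|v|=1\}\cup\{(\zeta_mv,v):v\in V_m,\ m\ge3\}.$$

The origin is interior to $K$. Each $v\in V_m$ is an extreme point of the unit disc. Hence $C_1(x)$ is the segment $[v,\zeta_mv]$ when $x_2=v$, and $C_2(x)=[\zeta_m^{-1}v,v]$ when $x_1=v$.

At the points $(v,v)$ and $(\zeta_mv,v)$, each player thus faces a segment $[u,\zeta_mu]$ whose endpoints include the positions of both players. The derivative of the player's regularized cost at $\zeta_mu$, in the direction $\zeta_mu-u$, is at most

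$$(1+2|\alpha|)(1-\cos\phi_m)-\sin\phi_m.$$

Given $\alpha>-1$, this is negative for large $m$, so the player chooses $\zeta_mu$. The iterates therefore run through the cycle

$$(v,v),\quad(\zeta_mv,v),\quad(\zeta_mv,\zeta_mv),\quad\dots,$$

which contains no solution. This happens for (1), and for every sequential order in which both players move infinitely often.

## 3 Convergence at fixed temperature

In this section (SC) and (S) hold and $\alpha\ge\beta^7$. The letter $c$ denotes a positive quantity that depends only on $n$ and $r$, is bounded by a universal polynomial in $n/r$, and may change from line to line. We write $X=O(Y)$ for $\|X\|\le cY$. We always assume that $\beta$ is *large*, meaning $\beta\ge c$ for a suitable such $c$. Integrals over $K$, and $L^2(K)$, refer to the uniform probability measure.

We have $1/\alpha=\beta\sigma^2$ and $\sigma\le\beta^{-4}$. Set

$$\eta=\beta^{-3},\qquad w=r\eta/6,\qquad K_j=e^{-j\eta}K,\qquad\Sigma=K\setminus K_2,\qquad\Sigma'=K\setminus K_3 .$$

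Thus $\Sigma\subseteq\Sigma'$ are thin boundary layers. Convexity and $B(0,r)\subseteq K$ give

$$K_{j+1}+B(0,3w)\subseteq K_j\qquad(j=0,1,2), \tag{4}$$

while $\sigma\le\beta^{-4}$ gives

$$\sigma/w=O(\beta^{-1}),\qquad(\sigma/w)^4=O(\sigma),\qquad(\sigma/w)^6=O(\beta^2\sigma^2). \tag{5}$$

Define $V_z(x)=\|x-z\|^2/2$ and the cutoff function

$$\chi(x)=\big(1-\operatorname{dist}(x,K_1)^2/w^2\big)_+^2 .$$

We split the increments of $V_z$ as $V_z(y)-V_z(x)=U_z(x,y)+W_z(x,y)$, where

$$U_z(x,y)=\frac{\chi(x)+\chi(y)}2\,\big[V_z(y)-V_z(x)\big].$$

Both parts are affine in $z$. The inner part $U_z$ barely feels the constraints, and its mean is estimated in Section 3.1. The boundary part $W_z$ may have the wrong sign at any given step. However, it is antisymmetric in $(x,y)$ and vanishes unless $x$ or $y$ lies in $\Sigma$. Section 3.2 uses these two properties to control its sum along a trajectory.

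### 3.1 Behaviour of one step

Let $x\in\operatorname{int}K$ be the current point, $x^+$ the next one, and $d=x^+-x$. Record the outcome of Step 1 as $\omega=(i,x_{-i},v)$, with $v=x_i+\xi$.

Let $\pi_\omega$ be the law of $(y_i,x_{-i})$ when $y_i$ is $\mathcal N(v,\sigma^2I)$ conditioned to lie in $C_i(x)$. Given $x$ and $\omega$, the point $x^+$ has law $\kappa_\omega(x,y)\pi_\omega(dy)$, where

$$\kappa_\omega(x,y)=\frac{e^{-\beta f(x,y)}}{\int e^{-\beta f(x,y')}\pi_\omega(dy')}.$$

Let $m_\omega=(m_i,x_{-i})$, where $m_i$ is the projection of $v$ on $C_i(x)$, and put

$$R=1+\frac{\|x-m_\omega\|+\|y-m_\omega\|}{\sigma\sqrt n}.$$

**Lemma 3.1.**

*a) The bound $\mathbb E e^{uR}\le2e^{u+2u^2}$ holds for all $u\ge0$ in each of two situations: $\omega$ is fixed and $x,y$ are independent with law $\pi_\omega$; or $x$ is fixed, $\omega$ is drawn by Step 1 and $y\sim\pi_\omega$.*

*b) $|\log\kappa_\omega(x,y)|\le2\sqrt n\,\beta\sigma R$.*

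*c) For any fixed $x$, $\mathbb E\exp(\|d\|/(\sigma\sqrt n))\le2e^{10}$. In particular $\mathbb E\|d\|^j=O(\sigma^j)$ for each fixed $j$.*

*Proof.* a) Write $y_i=m_i+sa$ with $\|a\|=1$. Under $\pi_\omega$, given $a$, the density of $s$ is proportional to

$$s^{n_i-1}e^{-s^2/(2\sigma^2)}\cdot e^{-s\langle a,m_i-v\rangle/\sigma^2}\mathbf 1_{\{m_i+sa\in C_i(x)\}}.$$

The factor after the dot is nonincreasing in $s$, because $\langle a,m_i-v\rangle\ge0$ for feasible directions $a$. So $\|y-m_\omega\|/\sigma$ is stochastically dominated by the norm $Z$ of a standard Gaussian vector in $\mathbb R^n$. Moreover,

$$\mathbb Ee^{uZ/\sqrt n}\le e^{u^2}\,\mathbb Ee^{Z^2/(4n)}\le\sqrt2\,e^{u^2}.$$

This settles the first situation. In the second, use also $\|x-m_\omega\|\le\|\xi\|$, which holds because projections are nonexpansive.

b) Put $u=\sqrt n\beta\sigma\le1$. By (3) and Jensen's inequality, the logarithm of the denominator of $\kappa_\omega$ has absolute value at most

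$$\beta\|x-m_\omega\|+\log\mathbb Ee^{uZ/\sqrt n}\le\beta\|x-m_\omega\|+u\log\mathbb Ee^{Z/\sqrt n}\le\beta\|x-m_\omega\|+2u.$$

The numerator contributes at most $\beta\|x-y\|$.

c) We have $\|y-x\|\le\sigma\sqrt nR$, and $\kappa_\omega\le e^R$ by b). Apply a) with $u=2$. □

**Lemma 3.2.** *If $B(x,w)\subseteq K$, then*

$$\mathbb E\,d=-\frac{F(x)}{N\alpha}+O(\sigma^2),\qquad\mathbb E\,dd^T=\frac{2\sigma^2}NI+O(\beta\sigma^3).$$

*Proof.* Fix the block $i$ and view $\mathbb R^{n_i}$ as a subspace of $\mathbb R^n$. Take as reference law $d=\xi+\xi'$, with $\xi,\xi'$ independent $\mathcal N(0,\sigma^2I_{n_i})$. The true law of $(\xi,d)$ has density $u/\bar u$ with respect to it, where

$$u=\mathbf 1_K(x+d)\,e^{-\beta f(x,x+d)},\qquad\bar u=\mathbb E_{\rm ref}[u\mid\xi].$$

Considering $\|d\|\le w$ and $\|d\|>w$ separately, (3) gives

$$|u-1+\beta\langle F(x),d\rangle|\le2\beta^2\|d\|^2+3(\|d\|/w)^6e^{\beta\|d\|}.$$

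By (5), the right-hand side is $O(\beta^2\sigma^2)$ in $L^4$ of the reference law. Hence, in $L^4$,

$$u-\bar u=-\beta\langle F(x),\xi'\rangle+O(\beta^2\sigma^2),\qquad1-\bar u=O(\beta\sigma).$$

On the event $\Omega=\{\|\xi\|\le w/2\}$ we have $\bar u\ge e^{-\beta w}\,\mathbb P(\|\xi'\|\le w/2)\ge1/4$. Therefore, on $\Omega$,

$$\frac u{\bar u}=1+(u-\bar u)+\frac{(u-\bar u)(1-\bar u)}{\bar u}=1-\beta\langle F(x),\xi'\rangle+O(\beta^2\sigma^2)\quad\text{in }L^2 .$$

Under both laws, the complement of $\Omega$ has probability $O((\sigma/w)^{12})=O(\beta^4\sigma^4)$. By the Cauchy–Schwarz inequality and Lemma 3.1 c), it contributes $O(\beta^2\sigma^{2+j})$ to the moments of order $j=1,2$. So, given $i$,

$$\mathbb E\,d=-\beta\sigma^2F_i(x)+O(\beta^2\sigma^3),\qquad\mathbb E\,dd^T=2\sigma^2I_{n_i}+O(\beta\sigma^3).$$

Averaging over $i$ completes the proof. □

**Lemma 3.3.** *There is $c_0=O(1)$ such that, for any $x\in\operatorname{int}K$ and $z\in K_1$,*

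$$\mathbb E\,U_z(x,x^+)\le-\frac{\langle F(x),x-z\rangle}{N\alpha}+c_0\sigma^2+c_0\beta^2\sigma^2\mathbf 1_\Sigma(x).$$

*Proof.* We have $V_z(x^+)-V_z(x)=\langle x-z,d\rangle+\|d\|^2/2$, and this quantity has absolute value at most $\|d\|$. By Lemma 3.1 c) and (5),

$$\mathbb E\big[\|d\|\mathbf 1_{\{\|d\|>w\}}\big]\le\mathbb E\|d\|^5/w^4=O(\sigma^2). \tag{6}$$

If $x\notin\Sigma$, then $B(x,w)\subseteq K_1$ by (4), so $\chi=1$ on this ball. The claim follows from Lemma 3.2 and (6).

Let $x\in\Sigma$. Since $1/\alpha\le\beta^2\sigma^2$, it suffices to prove $\mathbb E\,U_z\le c\beta^2\sigma^2$. If $\operatorname{dist}(x,K_1)>2w$, then $\chi=0$ on $B(x,w)$, and (6) gives the bound.

Otherwise $B(x,w)\subseteq K$ by (4), so Lemma 3.2 applies. The gradient of $\chi$ is $O(\beta^3)$ and has Lipschitz constant $O(\beta^6)$. Thus

$$U_z=\chi(x)\big[V_z(x^+)-V_z(x)\big]+\tfrac12\langle\nabla\chi(x),d\rangle\langle x-z,d\rangle+O(\beta^6\|d\|^3).$$

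Taking expectations and using $\beta^4\sigma\le1$, we get

$$\mathbb E\,U_z=\frac{\sigma^2}N\langle\nabla\chi(x),x-z\rangle+O(\beta^2\sigma^2).$$

The vector $-\nabla\chi(x)$ is a nonnegative multiple of $x-\hat x$, where $\hat x$ is the projection of $x$ on $K_1$. Since $z\in K_1$, we have $\langle x-\hat x,x-z\rangle\ge0$. So the first term is nonpositive. □

In the last step the isotropy of the noise produces a normal vector, which the deterministic iteration lacks.

### 3.2 Behaviour near the boundary

Let $x$ be uniform on $K$, let $\omega$ be drawn by Step 1, and denote the resulting law of $\omega$ by $d\omega$. By Bayes' formula, the conditional law of $x$ given $\omega$ is exactly $\pi_\omega$. This is the purpose of the random centre in Step 1.

For $g\in L^2(K)$, write $\pi_\omega(g)=\int g\,d\pi_\omega$ and define

$$D_g(x)=\mathbb E\big[(g(x)-\pi_\omega(g))^2\mid x\big],\qquad\mathcal D(g)=\int_KD_g=\int\operatorname{Var}_{\pi_\omega}(g)\,d\omega .$$

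We use the Efron–Stein inequality [3, Theorem 3.1]: the variance of a square integrable function of independent variables is at most the sum, over these variables, of its expected conditional variance given all the others.

**Lemma 3.4.** *Let $Q\subseteq K$ be an axis-parallel cube with side at most $\sigma/n$, and let $g_Q$ be the mean of $g$ on $Q$. Then $\int_Q(g-g_Q)^2\le2N\int_QD_g$.*

*Proof.* Write $Q=Q_1\times\dots\times Q_N$. Let $\varphi$ be the density of $\xi$ for block $i$, and put $\varphi_i(v)=\inf_{a\in Q_i}\varphi(v-a)$. The points of $Q_i$ lie within distance $\varrho=\sigma/(2\sqrt n)$ of its centre. By Jensen's inequality,

$$\int\varphi_i\ge\mathbb E\exp\Big(-\frac{\varrho\|\xi\|}{\sigma^2}-\frac{\varrho^2}{2\sigma^2}\Big)\ge e^{-1/2-1/8}\ge\frac12 .$$

For fixed $i$ and $v$, the number $\pi_\omega(g)$ depends only on $x_{-i}$. Among functions of $x_{-i}$, the closest to $g$ in $L^2(Q)$ is its mean $g^{(i)}$ over $x_i\in Q_i$. Hence

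$$\int_QD_g\ge\frac1{2N}\sum_i\int_Q(g-g^{(i)})^2,$$

and the Efron–Stein inequality concludes the proof. □

The next result says that a function with small $\mathcal D(g)$ cannot concentrate near the boundary, even at sharp corners of $K$.

**Proposition 3.1.** *For any $g\in L^2(K)$,*

$$\int_{\Sigma'}g^2\le c\,\beta^{-2}\|g\|^2+c\,\beta^{-4}\sigma^{-2}\,\mathcal D(g).$$

*Proof.* Let $|\cdot|_K$ be the gauge of $K$, which is $(1/r)$-Lipschitz. Consider the shells

$$S(a,b)=\{x: a\le-\log|x|_K<b\},$$

and let $\|g\|_{a,b}$ be the $L^2$ norm of $g$ on $S(a,b)$. Note that $\Sigma'=S(0,3\eta)$. With $g_h(x)=g(e^{-h}x)$, a change of variables gives

$$\|g_h\|_{a,b}=e^{nh/2}\|g\|_{a+h,b+h}. \tag{7}$$

*Step 1: a short dilation.* Let $0<a\le\sigma$, $a<b\le1/n$, $s=ra/(12n)$ and $0<h\le s/(2\sqrt n)$. We claim that

$$\|g-g_h\|_{a,b}^2\le c\int_{S(a/2,2b)}D_g. \tag{8}$$

Let $Q_u=u+[0,s]^n$ and $\mathcal U=\{u:Q_u\subseteq S(a/2,2b)\}$. The gauge varies by at most $a/12$ on $Q_u$, and it is at least $1/e$ on $S(a,b)$. So every cube $Q_u$ that meets $S(a,b)$ has $u\in\mathcal U$.

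Take $x\in S(a,b)$ and $x'=e^{-h}x$. Since $\|x-x'\|_1\le s/2$, the set of $u$ with $x,x'\in Q_u$ has Lebesgue measure $\prod_{j=1}^n(s-|x_j-x'_j|)\ge s^n/2$, where $j$ runs over single coordinates. Therefore

$$|g(x)-g(x')|^2\le\frac4{s^n}\int_{\mathcal U}\Big[\mathbf 1_{Q_u}(x)(g(x)-g_{Q_u})^2+\mathbf 1_{Q_u}(x')(g(x')-g_{Q_u})^2\Big]du .$$

Integrate in $x$, using $e^{nh}\le e$ for the second term, and apply Lemma 3.4 to each cube. Every point belongs to $Q_u$ for a set of $u$ of measure $s^n$, so (8) follows.

*Step 2: a long dilation.* Let $0<a\le\sigma$, $b\ge2a$, $H\ge a$ and $b+H\le1/n$. Divide $H$ into equal parts of length $h\in[s/(4\sqrt n),s/(2\sqrt n)]$. Each point lies in at most $b/h$ of the shells $S(a+jh,b+jh)$. The Cauchy–Schwarz inequality and (7) give

$$\|g-g_H\|_{a,b}^2\le e\,\frac Hh\sum_{j=0}^{H/h-1}\|g-g_h\|^2_{a+jh,b+jh}\le e\,\frac{Hb}{h^2}\,\|g-g_h\|^2_{a,b+H}.$$

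With (7), (8) and $1/h=O(1/a)$, this yields

$$\|g\|_{a,b}\le e^{nH/2}\|g\|_{a+H,b+H}+c\,\frac{\sqrt{Hb}}a\Big(\int_{S(a/2,\,2b+2H)}D_g\Big)^{1/2}. \tag{9}$$

*Step 3: depths below $\sigma$.* Use (9) with $b=2a$ and the better of the choices $H=a$ and $H=2a$. As $e^{n\sigma}/\sqrt2\le4/5$, we obtain

$$\|g\|_{a,2a}\le\tfrac45\|g\|_{2a,4a}+c\Big(\int_{S(a/2,8a)}D_g\Big)^{1/2}.$$

Take the $\ell^2$ norm over $a=2^{-j}\sigma$, $j\ge1$. Each point lies in at most four of the shells $S(a/2,8a)$, so $\|g\|_{0,\sigma}\le\frac45\|g\|_{0,2\sigma}+c\,\mathcal D(g)^{1/2}$. Consequently,

$$\|g\|_{0,\sigma}\le4\|g\|_{\sigma,2\sigma}+c\,\mathcal D(g)^{1/2}. \tag{10}$$

*Step 4: depths above $\sigma$.* Take $a=\sigma$, $b=3\eta$ and $H=3\eta j$ with $1\le j\le\lceil\beta^2\rceil$. These values are admissible in (9) since $\beta$ is large. The shells $S(a+H,b+H)$ are disjoint, so $\|g\|^2_{a+H,b+H}\le\beta^{-2}\|g\|^2$ for some $j$. Since $Hb=O(\beta^{-4})$, inequality (9) gives

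$$\|g\|^2_{\sigma,3\eta}\le c\,\beta^{-2}\|g\|^2+c\,\beta^{-4}\sigma^{-2}\,\mathcal D(g).$$

Together with (10) and $\beta^{-4}\sigma^{-2}\ge1$, this proves the claim. □

We now collect the two boundary errors in

$$H_z(x,y)=W_z(x,y)+c_0\beta^2\sigma^2\mathbf 1_\Sigma(x)$$

and consider the operators

$$(P_{\lambda,z}h)(x)=\mathbb E\big[e^{\lambda\beta^2H_z(x,x^+)}h(x^+)\mid x\big].$$

For $\lambda=0$ this is the transition operator $P$ of the algorithm.

**Proposition 3.2.** *There is $\lambda_0\in(0,1]$ with $1/\lambda_0=O(1)$ such that*

$$\|P_{\lambda,z}\|_{L^2(K)\to L^2(K)}\le1+c\beta^2\sigma^2$$

*whenever $0\le\lambda\le\lambda_0$ and $\|z\|\le\sqrt n$.*

*Proof.* Let $\lambda\in[0,1]$; the constants below do not depend on it. The operator is positive, so it suffices to test it on $g,h\ge0$. We have

$$\langle g,P_{\lambda,z}h\rangle=\int\mathbb E_\omega\big[g(x)e^{\psi}h(y)\big]\,d\omega,\qquad\psi=\log\kappa_\omega(x,y)+\lambda\beta^2H_z(x,y),$$

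where under $\mathbb E_\omega$ the points $x,y$ are independent with law $\pi_\omega$.

Fix $\omega$. Lemma 3.1 b) and $|W_z(x,y)|\le2\sqrt n\|x-y\|$ give

$$|\psi|\le c\beta\sigma R+c\lambda\beta^2\sigma R\,\mathbf 1_{\{x\in\Sigma\text{ or }y\in\Sigma\}}\le R.$$

Set

$$A_\omega=\lambda c_0\beta^4\sigma^2\pi_\omega(\Sigma)+\mathbb E_\omega\big[\psi^2e^{2|\psi|}\big].$$

By Lemma 3.1 a) and the Cauchy–Schwarz inequality,

$$A_\omega\le c\beta^2\sigma^2+c\lambda\beta^4\sigma^2\,\pi_\omega(\Sigma)^{1/2}\le1/16. \tag{11}$$

Jensen's inequality gives $\mathbb E_\omega\log\kappa_\omega\le0$, and antisymmetry gives $\mathbb E_\omega W_z=0$. Since $e^\psi-1\le\psi+\psi^2e^{|\psi|}$ and $|e^\psi-1|\le|\psi|e^{|\psi|}$, we conclude that

$$\mathbb E_\omega(e^\psi-1)\le A_\omega,\qquad\mathbb E_\omega(e^\psi-1)^2\le A_\omega .$$

Let $\bar g,\bar h$ be the means and $s_g,s_h$ the standard deviations of $g,h$ under $\pi_\omega$. Splitting each function into its mean and its centred part, we get

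$$\mathbb E_\omega\big[g(x)e^\psi h(y)\big]\le(1+A_\omega)\bar g\bar h+\sqrt{A_\omega}\,(\bar gs_h+\bar hs_g+s_gs_h)\le\Phi_\omega(g)+\Phi_\omega(h), \tag{12}$$

where

$$\Phi_\omega(g)=\tfrac12\pi_\omega(g^2)-\tfrac14s_g^2+\tfrac52A_\omega\bar g^2.$$

The last inequality uses $\sqrt{A_\omega}\,\bar gs_h\le2A_\omega\bar g^2+s_h^2/8$, its symmetric version, $\sqrt{A_\omega}\le1/4$ and $\bar g^2=\pi_\omega(g^2)-s_g^2$.

To bound $A_\omega\bar g^2$, we distinguish two cases.

- If $\pi_\omega(\Sigma')\ge1/2$, integrating $\bar g^2\le2g^2+2(g-\bar g)^2$ over $\Sigma'$ gives $\bar g^2\le4\pi_\omega(g^2\mathbf 1_{\Sigma'})+4s_g^2$.
- If $\pi_\omega(\Sigma')<1/2$, the event $\{x\in\Sigma,\ y\notin\Sigma'\}$ has probability at least $\pi_\omega(\Sigma)/2$. By (4), it forces $\|x-y\|\ge3w$. Lemma 3.1 a) and (5) then give $\pi_\omega(\Sigma)=O((\sigma/w)^4)=O(\beta^{-4})$. Hence $A_\omega=O(\beta^2\sigma^2)$ by (11).

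In both cases,

$$A_\omega\bar g^2\le c\beta^2\sigma^2\pi_\omega(g^2)+c\lambda\beta^4\sigma^2\big[\pi_\omega(g^2\mathbf 1_{\Sigma'})+s_g^2\big].$$

Integrating in $\omega$ and applying Proposition 3.1, we find $c_1\ge1$ with $c_1=O(1)$ such that

$$\int\Phi_\omega(g)\,d\omega\le\big(\tfrac12+c_1\beta^2\sigma^2\big)\|g\|^2-\big(\tfrac14-c_1\lambda\big)\mathcal D(g).$$

The same bound holds for $h$. Take $\lambda_0=1/(4c_1)$ and integrate (12) with $\|g\|=\|h\|=1$. □

### 3.3 Convergence of the algorithm

**Theorem 3.1.** *Suppose that (SC) and (S) hold. There is $c$, bounded by a universal polynomial in $n/r$, with the following property. Let $\beta\ge c$ and $\alpha\ge\beta^7$, and let $x^0$ have a density of norm $M$ in $L^2(K)$. Given an integer $T\ge1$ and $\delta\in(0,1)$, set $\ell=\log(2T/\delta)$. Then:*

*a) $x^T$ has a density of norm at most $M\exp(cT\beta^2\sigma^2)$ in $L^2(K)$;*

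*b) with probability at least $1-\delta$, the inequality*

$$\frac1{N\alpha}\sum_{k=p}^{q-1}\langle F(x^k),x^k-z\rangle\le\frac12\|x^p-z\|^2-\frac12\|x^q-z\|^2+\Delta \tag{13}$$

*holds simultaneously for all $z\in K$ and all $0\le p<q\le T$, where*

$$\Delta=c\Big(T\sigma^2+\sigma\sqrt{T\ell}+\frac{\ell+\log M}{\beta^2}\Big).$$

*Proof.* Let $g_0$ be the density of $x^0$.

a) The density of $x^T$ is $(P^*)^Tg_0$. Apply Proposition 3.2 with $\lambda=0$.

b) Consider the martingale differences

$$Y_k(z)=U_z(x^k,x^{k+1})-\mathbb E\big[U_z(x^k,x^{k+1})\mid x^k\big].$$

For $z\in K_1$, summing Lemma 3.3 along the trajectory gives

$$V_z(x^q)-V_z(x^p)+\frac1{N\alpha}\sum_{k=p}^{q-1}\langle F(x^k),x^k-z\rangle\le c_0T\sigma^2+\sum_{k=p}^{q-1}H_z(x^k,x^{k+1})+\sum_{k=p}^{q-1}Y_k(z). \tag{14}$$

The right-hand side is affine in $z\in\mathbb R^n$. The set $K$ lies in the convex hull of the $2n$ points $\pm\sqrt n\,e_j$, where $e_j$ are the coordinate vectors. So it suffices to bound the right-hand side at these points. Fix one of them, fix $p<q$, and let $\delta'=\delta/(4nT^2)$. Then $\log(1/\delta')=O(\ell)$.

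By the Markov property and Proposition 3.2,

$$\mathbb E\exp\Big(\lambda_0\beta^2\sum_{k=p}^{q-1}H_z(x^k,x^{k+1})\Big)=\big\langle g_0,P^pP_{\lambda_0,z}^{\,q-p}\mathbf 1\big\rangle\le M\exp(cT\beta^2\sigma^2).$$

Markov's inequality shows that, outside an event of probability $\delta'$,

$$\sum_{k=p}^{q-1}H_z(x^k,x^{k+1})\le\frac{cT\beta^2\sigma^2+\log M+\log(1/\delta')}{\lambda_0\beta^2}.$$

Next, $|U_z(x,y)|\le2\sqrt n\|x-y\|$. By Lemma 3.1 c), the centred variable $Y_k(z)$ is therefore subexponential with parameter $O(\sigma)$, conditionally on the past. That is,

$$\mathbb E\big[e^{uY_k(z)}\mid x^0,\dots,x^k\big]\le e^{c\sigma^2u^2}\qquad\text{for }0\le u\le1/(c\sigma).$$

Chernoff's bound gives $\sum_{k=p}^{q-1}Y_k(z)\le c\sigma(\sqrt{T\ell}+\ell)$ outside an event of probability $\delta'$.

A union bound over the $2n$ points and the pairs $(p,q)$, together with (14) and $\sigma\le\beta^{-2}$, proves (13) for all $z\in K_1$. For $z\in K$, apply this to $e^{-\eta}z$, which is within distance $\eta$ of $z$. The additional error is at most $2\eta+T\eta/\alpha\le2\beta^{-2}+T\sigma^2$, which is absorbed in $\Delta$. □

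**Corollary 3.1.** *In the setting of Theorem 3.1, with probability at least $1-\delta$,*

$$\max_{z\in K}\ \frac1T\sum_{k<T}\langle F(x^k),x^k-z\rangle\le\varepsilon_T:=c\Big(\frac1\beta+\frac{\alpha(\ell+\log M)}T\Big). \tag{15}$$

*On the same event:*

*a) if (MF) holds, the Minty gap of $\frac1T\sum_{k<T}x^k$ is at most $\varepsilon_T$;*

*b) if $F$ is strongly monotone on $K$ with modulus $\mu>0$ and $K^*=\{x^*\}$, then $\frac1T\sum_{k<T}\|x^k-x^*\|^2\le\varepsilon_T/\mu$.*

*For $\varepsilon\in(0,1)$, the bound $\varepsilon_T\le\varepsilon$ is attained with $\beta=O(1/\varepsilon)$, $\alpha=\beta^7$ and*

$$T=O\Big(\varepsilon^{-8}\log\frac{2M}{\varepsilon\delta}\Big).$$

*Proof.* Take $p=0$ and $q=T$ in (13) and multiply by $N\alpha/T$. Then (15) follows from $\alpha\sigma^2=1/\beta$ and $\alpha\sigma\sqrt{\ell/T}\le1/\beta+\alpha\ell/T$. For a), use $\langle F(z),x^k-z\rangle\le\langle F(x^k),x^k-z\rangle$. For b), take $z=x^*$. The last claim follows by making each term of $\varepsilon_T$ at most $\varepsilon/2$. □

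If $x^0$ is uniform on any ball of radius $r'$ contained in $K$, then $\log M\le(n/2)\log(1/r')$. So a small perturbation of any interior point is an adequate start.

**Remark 3.1. *(Sources of the method)*** Choosing an action with probability proportional to $e^{-\beta\,\mathrm{cost}}$ is the logit rule studied by Blume [2]. The randomly centred quadratic term comes from the proximal sampler of Lee, Shen and Tian [12]. If $f(x,y)=h(y)-h(x)$, the algorithm is reversible with respect to $e^{-\beta h}\mathbf 1_K$, and concentration of this law near the minimizers of $h$ is classical. Without a potential no such formula is available, and the proof above uses no invariant law of the algorithm.

Burdzy and Chen [5] showed that symmetric random walks confined to a domain approximate normally reflected Brownian motion. This is the qualitative reason to expect (13). Proposition 3.2 follows the pattern of the exponential estimates of Kipnis, Olla and Varadhan [11] for particle systems. Cubes that shrink towards the boundary, as in Proposition 3.1, were used by Narayanan, Rajaraman and Srivastava [13] to analyse coordinate hit-and-run.

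**Remark 3.2. *(Limits of the result)*** Some dependence on $r$ is unavoidable. In $\{x\in[0,1]^2:|x_1-x_2|\le r\}$ every feasible unilateral move has length at most $2r$, and for $r=0$ no move is possible. In particular, equality constraints are excluded by (SC). Simultaneous updates are not covered either. The bounds count iterations with exact sampling in Step 2, and we do not claim that the exponents $7$ and $8$ are optimal.

## 4 Convergence under cooling

### 4.1 Convergence of the algorithm

Exact solutions are reached by lowering the temperature.

**Cooling schedule.** Run the algorithm in phases $l=l_0,l_0+1,\dots$, each starting from the last point of the previous one. Phase $l$ uses

$$\beta_l=2^l,\qquad\alpha_l=\beta_l^7,\qquad T_l=\lceil\beta_l^8/l^4\rceil\ \text{ iterations}.$$

The index $l_0\ge1$ is chosen so that Theorem 3.1 applies to $\beta_{l_0}$. Put $\gamma_k=1/(N\alpha_l)$ if iteration $k$ belongs to phase $l$, and

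$$\Gamma_q=\sum_{k<q}\gamma_k,\qquad\bar x^q=\frac1{\Gamma_q}\sum_{k<q}\gamma_kx^k .$$

**Theorem 4.1.** *Suppose that (SC) and (S) hold, $x^0$ has a density in $L^2(K)$, and the cooling schedule is used. Then the following statements hold almost surely.*

*a) There is a finite random constant $B$ such that, for all $q\ge2$,*

$$\max_{z\in K}\ \frac1{\Gamma_q}\sum_{k<q}\gamma_k\langle F(x^k),x^k-z\rangle\le B\,q^{-1/8}\log^4q .$$

*b) Under (MF), $\{\bar x^q\}$ converges to a point of $K^*$, and hence to a solution of (QEP).*

*c) Under (VS), the whole sequence $\{x^k\}$ converges to a point of $K^*$, and hence to a solution of (QEP).*

*Proof.* In this proof the constants may also depend on $l_0$ and on the law of $x^0$. Let $M_l$ be the norm of the density at the start of phase $l$. In that phase $\sigma=\beta_l^{-4}$. Theorem 3.1 a) gives $\log M_{l+1}\le\log M_l+O(4^l/l^4)$, so $\log M_l=O(4^l/l^4)$.

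Apply Theorem 3.1 b) to phase $l$ with $\delta=1/(2l^2)$. Then $\ell=O(l)$, and the error in (13) is

$$\Delta_l=O\big(l^{-4}+l^{-3/2}+l\,4^{-l}\big),$$

which is summable. By the Borel–Cantelli lemma, (13) holds almost surely in all but finitely many phases. In each remaining phase it holds with some finite error, since all its terms are bounded. Adding over phases, we obtain finite random numbers $\epsilon_p\to0$ such that

$$\sum_{k=p}^{q-1}\gamma_k\langle F(x^k),x^k-z\rangle\le V_z(x^p)-V_z(x^q)+\epsilon_p\qquad\forall\,q>p,\ z\in K. \tag{16}$$

The rest of the argument is deterministic.

a) If iteration $q$ belongs to phase $l+1$, then $\Gamma_q\ge\beta_l/(Nl^4)$, $q=O(\beta_l^8)$ and $l=O(\log q)$. So $1/\Gamma_q=O(q^{-1/8}\log^4q)$. Now use (16) with $p=0$.

For b) and c), note that either assumption gives $\langle F(x^k),x^k-x^*\rangle\ge0$ for any $x^*\in K^*$. Then (16) yields $\limsup_qV_{x^*}(x^q)\le V_{x^*}(x^p)+\epsilon_p$ for all $p$. Therefore

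$$\|x^k-x^*\|\ \text{ converges for every }x^*\in K^*. \tag{17}$$

b) We follow the classical ergodic argument (see [4]). By a) and monotonicity, the Minty gap of $\bar x^q$ tends to zero. So all cluster points of $\{\bar x^q\}$ lie in $K^*$. Let $u$ and $u'$ be two of them. By (17), $\langle x^k,u-u'\rangle$ has a limit. Since $\Gamma_q\to\infty$, the sequence $\langle\bar x^q,u-u'\rangle$ has the same limit. Hence $\langle u,u-u'\rangle=\langle u',u-u'\rangle$, that is, $u=u'$.

c) Fix $x^*\in K^*$. By (16), the series $\sum_k\gamma_k\langle F(x^k),x^k-x^*\rangle$ of nonnegative terms converges, while $\sum_k\gamma_k=\infty$. So some cluster point $\hat x$ of $\{x^k\}$ satisfies $\langle F(\hat x),\hat x-x^*\rangle=0$. By (VS), $\hat x\in K^*$. Then (17), applied to $\hat x$, shows that $x^k\to\hat x$. □

### 4.2 Special cases

**(QVI)**

Let $f(x,y)=\langle F(x),y-x\rangle$ with $F$ continuous. After scaling, (S) holds without any Lipschitz condition on $F$. Step 2 draws from the Gaussian law

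$$\mathcal N\big(x_i^k+\xi-F_i(x^k)/\alpha,\ \sigma^2I\big)$$

conditioned to lie in $C_i(x^k)$. The set $K^*$ does not depend on the partition into blocks, so the blocks may be split into single coordinates. An iteration then needs one component of $F$, the two endpoints of a feasible interval, and one normal and one truncated normal variable.

**(GNEP)**

Consider a game with costs $\theta_i$ and weights $r_i>0$, and let

$$f(x,y)=\sum_ir_i\big[\theta_i(y_i,x_{-i})-\theta_i(x)\big].$$

The solutions of (QEP) are the generalized Nash equilibria, whatever the weights. The set $K^*$ consists of Rosen's normalized equilibria with weights $r_i$ [15]. In Step 2, player $i$ samples from its own feasible set with density proportional to

$$\exp\Big(-\beta r_i\,\theta_i(y_i,x^k_{-i})-\frac{\|y_i-x_i^k-\xi\|^2}{2\sigma^2}\Big),$$

so its inverse temperature is $\beta r_i$. Proposition 2.1 c) and Theorem 4.1 c) give the following selection result.

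**Corollary 4.1.** *Suppose that the assumptions of Theorem 4.1 hold for this bifunction and that $x\mapsto(r_i\nabla_{x_i}\theta_i(x))_i$ is strictly monotone on $K$. Then $\{x^k\}$ converges almost surely to the unique normalized equilibrium with weights $r_1,\dots,r_N$.*

Rosen's weights are thus realized as the players' relative inverse temperatures, and equal temperatures select the variational equilibrium. After normalization, the corollary applies to both Example 2.1 and Example 2.2.

**Remark 4.1. *(Comparison with earlier convergence results)*** The smallness conditions on $C$ in [1, Section 3] and in [14, 18] force the solution to be unique, so they exclude problems as simple as Example 2.1. The global results of Jardim, Sagastizábal and Solodov [9] require a moving set or a regularity condition on the whole domain.

For shared constraints, Facchinei, Piccialli and Sciandrone [8] proved convergence results for regularized Gauss–Seidel best responses in generalized potential games. Sachs, Hadiji, van Erven and Staudigl [16] posed the problem of learning an equilibrium while keeping every iterate feasible. They solved it, with communication between the players, for "benign" games, whose equilibrium is unique and lies in the relative interior of $K$. Theorem 4.1 needs no potential and allows active constraints and a continuum of equilibria. The players must follow the random order and a common schedule.

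Variational equilibria can also be computed, often much faster, when more coordination is available. One can optimize jointly over $K$ [17], exchange multipliers [19], or add a common barrier to all the costs, as is done for potential games in [10]. To our knowledge, no iteration of best-response type that sees the constraints only through the current sets $C_i(x^k)$ was previously known to converge for all smooth strictly monotone games on a compact convex shared set with nonempty interior.
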